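# How Many Bits Does a Set Expression Need? A Tight Trichotomy for One-Pass Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinated samples such as min-hashes can estimate the size of any Boolean expression in $m$ sets from one summary per set. Pagh, Stöckel and Woodruff (PODS 2014) proved that this is nearly optimal for intersections. We consider all expressions. The sets have at most $n$ elements, and we require relative error $\varepsilon$ for answers above a threshold $t$ and additive error $\varepsilon t$ below it. For a fixed expression, with fully random shared hash functions, a large universe, small $\varepsilon$ and $\varepsilon^{-2}\le t\le n/8$, we show:

- For summaries built in one pass over the elements of a set, listed without repetition, every expression other than a plain union has one of *three* optimal sizes: $\Theta(\varepsilon^{-2}\log(n/t))$, $\Theta(\varepsilon^{-2}n/t)$ or $\Theta(\varepsilon^{-2}(n/t)\log(n/t))$ bits. The case is determined by the lattice and the monoid generated by the Venn regions that the expression does not count.
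- The same bounds hold for arbitrary summaries, except possibly for an explicit subclass of the middle case, where our lower bound uses the one-pass assumption. This subclass contains no monotone, symmetric or read-once expression.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

## 1. INTRODUCTION

Counting queries are not limited to conjunctions. An analyst may ask *"How many customers use exactly one of our three services?"*, and a storage system may ask *"How many keys are on some replicas but not on all of them?"* Each is the size of a Boolean expression in a few sets. We study how to estimate such sizes when every set is summarized on its own, before the other sets are seen. Our question is:

*Given an expression, what is the smallest summary from which its size can be estimated with small relative error?*

**Motivation.** The standard solution keeps a coordinated sample of each set and evaluates the expression on the samples. Its cost grows at least linearly with the ratio $d=n/t$ between the set size and the answer size. It is therefore most expensive for selective queries, where estimates are most useful.

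Whether this cost is necessary depends on the expression, and the syntax is a poor guide. Both queries above can be written with unions, intersections and differences. We will see that the first needs space linear in $d$, while the second needs only space logarithmic in $d$.

### 1.1 Brief history

Min-wise hashing is due to Broder [3]. Li and König [17] reduced its size by keeping a few bits of each sample. Ganguly, Garofalakis and Rastogi [10] gave summaries for general set expressions, with lower bounds for the intersection and the difference of two sets. Later frameworks for general expressions include [9, 16]. The guarantees of these general methods depend polynomially on the ratio between the size of the union and the size of the answer.

Pagh, Stöckel and Woodruff [21] proved that intersection requires $\Omega(\varepsilon^{-2}d)$ bits, and gave a summary of $O(\varepsilon^{-2}d\log m\log(d/\varepsilon))$ bits. Unions and symmetric differences have summaries of logarithmic size [14, 20]. To our knowledge, tight bounds for all expressions have not been published.

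### 1.2 Our contribution

First, we determine the optimal size of a one-pass summary, up to a factor depending only on the expression, for every expression other than a plain union. Unions are the well-understood distinct elements problem. *Every other expression is exactly as hard as the symmetric difference, the difference, or the intersection of two sets.* For intersections of any fixed number of sets, this closes the gap left in [21].

Second, we remove the one-pass assumption for all expressions outside a class that we call *exceptional*. In particular, we identify exactly the expressions for which a coordinated sample with $\Theta(\log d)$ bits per sampled element is optimal among all summaries.

The exceptional expressions are the main technical difficulty. Their hardness comes from a long integer relation between Venn regions, and the usual two-party reductions do not detect it. Our proof runs the algorithm on illegal streams, for which it promises nothing, and uses them to connect legal streams that have different answers.

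## 2. PREVIOUS WORK

**Problem definition.** Let $S_1,\dots,S_m\subseteq[u]$ have at most $n$ elements each. The *pattern* of an element is the vector in $\{0,1\}^m$ that records which sets contain it. We identify a pattern with its support and write $e_i$ for the unit vectors. Arithmetic on patterns takes place in $\mathbb Z^m$.

An *expression* is a set $E$ of nonzero patterns. If $n_p$ elements have pattern $p$, its value is
$$T=\sum_{q\in E}n_q .$$
We write $P=\{0,1\}^m\setminus E$ for the uncounted patterns, so $0\in P$. The expression is a *union* if $T=|\bigcup_{i\in I}S_i|$ for a fixed, possibly empty, $I\subseteq[m]$.

**DEFINITION 1.** *A scheme of size $s$ maps each $S_i$ separately to $s$ bits, using a shared random string $\omega$ that is not charged to the size. From the $m$ summaries and $\omega$ it computes $\hat T$ such that, for every input,*
$$\Pr\big[\,|\hat T-T|\le\varepsilon\max(T,t)\,\big]\ge 2/3. \tag{1}$$
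*The scheme is one-pass if each summary is the final state of a machine with $2^s$ states that reads every element of $S_i$ exactly once, in arbitrary order.*

*A streaming algorithm of size $s$ is a single such machine that reads every pair $(i,x)$ with $x\in S_i$ exactly once, in arbitrary order, and satisfies (1). Transitions may depend on $\omega$ and on fresh coins.*

Min-hashes, linear sketches and all mergeable summaries are one-pass. A one-pass scheme of size $s$ gives a streaming algorithm of size $ms$.

Throughout, $d=n/t$, $\log$ is the binary logarithm, and hidden constants depend only on $E$. We assume
$$0<\varepsilon\le 1/250,\qquad \varepsilon^{-2}\le t\le n/8,\qquad u\ge 2000n^2. \tag{2}$$

### 2.1 Lower bounds

The lower bound in [21] composes the **Index** problem with a variant of **GapHamming** [12]. One-way disjointness of sparse sets costs an additional logarithmic factor [5, 8]. Kane, Nelson and Woodruff [15] obtained a logarithmic factor for norm estimation by stacking instances at geometrically growing scales. Section 4.3 combines these known ideas, and Lemma 10(b) is essentially the bound of [21].

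The closest precedent for our main lower bound is the *ShortLinearCombination* problem of Braverman, Chestnut, Woodruff and Yang [2]. There, too, a value is hard to detect because it is an integer combination of background values. Their streams allow deletions and repetitions, and ours allow neither. For the same reason we cannot use the reductions from streaming algorithms to linear sketches [11, 18], which can fail on restricted streams [13].

We use the rectangle property of transcripts as in Bar-Yossef et al. [1]. Our lattice condition is a form of the Abelian embedding condition from constraint satisfaction [19]. The sketching dichotomy of [6] concerns a different task, the optimal value of a constraint system.

### 2.2 Counting sketches

Our upper bounds use hashed counters, as in linear counting [23], odd sketches [20] and $\ell_0$ estimation [14]. Reading Poisson-weighted counters through group characters follows Wang [22]. Recovering the rates of a compound Poisson variable is known in statistics as decompounding [4]. What we add is an error analysis that follows the algebra of the expression.

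| Type | Example on three sets | Optimal one-pass size | Method |
|---|---|---|---|
| $\triangle$ | in some set, but not in all | $\varepsilon^{-2}\log d$ | modular counters |
| $\setminus$ | in exactly one set | $\varepsilon^{-2}d$ | two-bit counters |
| $\cap$ | in at least two sets | $\varepsilon^{-2}d\log d$ | sample with short signatures |

*Table 1: The three types, with $d=n/t$ and parameters as in (2). Factors depending only on the expression are omitted.*

## 3. OUR RESULTS

Let $\Lambda$ be the lattice of all integer combinations of patterns in $P$. Let $\mathcal M\subseteq\Lambda$ be the monoid of combinations with nonnegative coefficients. A pattern lies in $\mathcal M$ exactly when it is a disjoint union of uncounted patterns.

**DEFINITION 2.** *An expression $E$ that is not a union has*

- *type $\triangle$ if $E\cap\Lambda=\emptyset$;*
- *type $\setminus$ if $E\cap\Lambda\neq\emptyset$ and $E\cap\mathcal M=\emptyset$;*
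- *type $\cap$ if $E\cap\mathcal M\ne\emptyset$.*

Each of the three binary operations has the type named after it.

**THEOREM 3.** *Fix an expression $E$ that is not a union, and assume (2). The minimum size of a one-pass scheme for $E$, and the minimum size of a streaming algorithm for $E$, are*
$$\begin{cases}\Theta(\varepsilon^{-2}\log d)&\text{for type }\triangle,\\ \Theta(\varepsilon^{-2}d)&\text{for type }\setminus,\\ \Theta(\varepsilon^{-2}d\log d)&\text{for type }\cap.\end{cases}$$

For intuition, hash the elements to cells and add up the patterns in each cell. For type $\triangle$, any number of uncounted elements vanishes modulo $\Lambda$, so cells may be heavily loaded. For type $\setminus$, uncounted elements cannot be cancelled, but they never add up to a counted pattern, so constant load is safe. For type $\cap$, two uncounted elements can imitate a counted one, so collisions must be rare. The lower bounds show that no other one-pass method does better.

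**DEFINITION 4.** *A short witness for $E$ is a triple $p,p',p''\in P$ with $p-p'+p''\in E$. An expression is exceptional if it has type $\setminus$ and no short witness.*

**THEOREM 5.** *Assume (2). If $E$ is neither a union nor exceptional, the bounds of Theorem 3 also give the minimum size of an arbitrary scheme. No monotone, symmetric or read-once expression is exceptional.*

Exceptional expressions have schemes of size $O(\varepsilon^{-2}d)$ by Theorem 3. Hence, even among arbitrary schemes, $\Omega(\varepsilon^{-2}d\log d)$ bits are necessary precisely for type $\cap$. Appendix A shows that exceptional expressions exist.

## 4. LOWER BOUNDS

### 4.1 Preliminaries

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in bits. We use the following standard facts; see [7] for background.

**FACT 6.**

*(a) If $X=(X_1,\dots,X_N)$ has independent coordinates, then*
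$$\sum_g I(X_g;V)\le I(X;V)\le\sum_g I(X_g;V\mid X_{-g}).$$

*(b) $I(X;V)$ is the average over $x$ of the relative entropy of the law of $V$ given $X=x$ from the law of $V$. Moreover, $\mathrm{TV}^2\le\mathrm{KL}$.*

*(c) If $X$ is a uniform bit, then $I(X;V)$ is at most the total variation distance between the two conditional laws of $V$.*

Part (c) holds because $V$ can be generated from an erasure channel that reveals $X$ with probability equal to that distance.

**Conventions.** Taking the median of a constant number of copies reduces the failure probability in (1) to $1/1000$. We assume this has been done. Put
$$r=\lfloor\varepsilon^{-2}/256\rfloor,\qquad h=\lceil t/r\rceil .$$
By (2),
$$r\ge200,\qquad 4\varepsilon r\le\sqrt r/4,\qquad t\le hr\le 2t. \tag{3}$$
An item of *weight* $h$ stands for $h$ distinct elements of the universe that always occur together.

### 4.2 The Agreement problem

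**DEFINITION 7.** *Let $2\le w\le k$ and $N=rk$. In **Agreement**$(w,k)$, the strings $X\in[w]^N$ and $Y\in[k]^N$ are independent and uniform. The task is to estimate*
$$A(X,Y)=|\{g:X_g=Y_g\}|$$
*within $\sqrt r/4$, with probability at least $0.99$.*

**LEMMA 8.** *Let $V$ be a random variable such that $Y$ is independent of $(X,V)$. If **Agreement**$(w,k)$ can be solved from $(V,Y)$, then $I(X;V)\ge0.08\,N\log w$.*

PROOF. Call $(x,v)$ *good* if the estimate computed from $(v,Y)$ is within $\sqrt r/4$ of $A(x,Y)$ with probability at least $0.98$. By Markov's inequality, $(X,V)$ is good with probability at least $1/2$.

Suppose $x$ and $x'$ differ in at least $N/4$ positions, and let $D=A(x,Y)-A(x',Y)$. Each such position independently contributes $+1$ or $-1$, with probability $1/k$ each. Therefore
$$\sigma^2:=\mathbb E D^2\ge r/2,\qquad \mathbb E D^4\le\sigma^2+3\sigma^4\le4\sigma^4 .$$
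The Paley–Zygmund inequality gives
$$\Pr[\,|D|>\sqrt r/2\,]\ge\Pr[D^2>\sigma^2/2]\ge1/16>0.04 .$$
So $(x,v)$ and $(x',v)$ cannot both be good.

For each $v$, the good strings thus lie in a Hamming ball of radius $N/4$. The binary entropy of $1/4$ is below $0.82$, and $w-1\le(w/2)^2$. The ball therefore has at most
$$2^{0.82N}(w-1)^{N/4}\le w^{0.82N}$$
points. Revealing first whether $(X,V)$ is good gives $H(X\mid V)\le1+0.91N\log w$. The claim follows since $N\ge400$. ∎

### 4.3 Reductions from two sets

We first record what the absence of a short witness implies.

**LEMMA 9.** *Suppose $E$ is not a union and has no short witness.*

*(a) There are $q,q'\in E$ with $q+q'\in P$.*

*(b) If $E\cap\Lambda\neq\emptyset$, there are $q\in E\cap\Lambda$ and an index $i_0$ with $q(i_0)=0$ and $e_{i_0}\in E$.*

PROOF. Since $0\in P$, a sum or difference of two members of $P$ lies in $P$ whenever it is a pattern. Let $D=\{i:e_i\in E\}$.

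(a) If $P$ were closed under taking subsets, it would consist exactly of the patterns that avoid $D$, and $E$ would be a union. So some $p\in P$ contains some $q\in E$. The pattern $q'=p-q$ is in $E$, since otherwise $q=p-q'$ would be in $P$.

(b) Choose $q\in E\cap\Lambda$ with as few ones as possible, and suppose $q$ contains $D$. The set $D$ is nonempty, since otherwise every pattern is in $P$. As $q\in\Lambda$ meets $D$, some member of $P$ meets $D$. Subtracting unit vectors outside $D$ from it gives a nonzero $p\in P$ contained in $D$.

Then $q-p$ is a pattern in $\Lambda$ with fewer ones than $q$, so it lies in $P$. Hence $q=p+(q-p)\in P$, a contradiction. ∎

**LEMMA 10.** *Under (2), every scheme and every streaming algorithm for $E$ has size*

*(a) $\Omega(\varepsilon^{-2}d\log d)$ if $E$ has type $\cap$;*

*(b) $\Omega(\varepsilon^{-2}d)$ if $E$ has a short witness;*

*(c) $\Omega(\varepsilon^{-2}\log d)$ if $E$ is not a union and has no short witness.*

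PROOF. In each case Alice holds some of the $m$ sets and Bob holds the rest. Alice sends a message $Z$ of $O(s)$ bits, consisting of her summaries or of the state after her sets have been streamed. Bob then computes $\hat T$.

(a) Write a member of $E$ as a sum of members of $P$, and take the first partial sum that lies in $E$. This gives disjoint $p,p'\in P$ with $p+p'\in E$. Set $S_i=\mathcal A$ for $i\in p$, $S_i=\mathcal B$ for $i\in p'$, and $S_i=\emptyset$ otherwise. Then $T=|\mathcal A\cap\mathcal B|$.

Take **Agreement**$(k,k)$ with $k=\lfloor d/4\rfloor\ge2$. Let $\mathcal A$ consist of the items $(g,X_g)$ and $\mathcal B$ of the items $(g,Y_g)$, all of weight $h$. The sets have size $hN\le n$, and $T=hA(X,Y)$.

The variable $A(X,Y)$ is binomial with mean $r$, so it exceeds $2r$ with probability at most $1/r$. With probability at least $0.99$, the estimate $\hat T/h$ therefore has error at most $2\varepsilon r\le\sqrt r/4$. Lemma 8 with $V=(Z,\omega)$ gives $s=\Omega(rk\log k)$.

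(b) Let $p-p'+p''\in E$. The vectors $p-p'$ and $p''-p'$ have disjoint supports, since a common coordinate would give $p-p'+p''$ an entry $2$ or $-1$. Alice holds the sets indexed by the support of $p-p'$.

Take **Agreement**$(2,k)$ with the same $k$. The ground set is $[N]\times[2]$, with items of weight $h$, so it has $2hN\le n$ elements. Define $\mathcal A$ and $\mathcal B$ as in (a), omitting items outside the ground set. Give an item $y$ of the ground set the pattern
$$p'+\mathbf 1[y\in\mathcal A]\,(p-p')+\mathbf 1[y\in\mathcal B]\,(p''-p').$$
Each player can construct their own sets, and again $T=hA(X,Y)$. As in (a), $s=\Omega(rk)$.

(c) Take $q,q'$ from Lemma 9(a). Assign $\mathcal A$ to the indices in $q$, $\mathcal B$ to those in $q'$, and $\emptyset$ to the rest. Then $T=|\mathcal A\triangle\mathcal B|$.

Let $N=2r$ and $J=\lfloor\log(d/4)\rfloor\ge1$. Alice has independent uniform strings $X^0,\dots,X^{J-1}\in[2]^N$. Her set consists of the items $(j,g,X^j_g)$, where an item on level $j$ has weight $2^jh$. Its size is below $2^JhN\le n$.

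Fix $j$, and give Bob $X^{>j}$ and a uniform $Y\in[2]^N$. He copies Alice's items above level $j$, takes the items $(j,g,Y_g)$, and takes nothing below level $j$. Then
$$T=2^{j+1}h\big(N-A(X^j,Y)\big)+(2^j-1)hN,\qquad \max(T,t)\le6\cdot2^jhr .$$
So he obtains $A(X^j,Y)$ within $3\varepsilon r\le\sqrt r/4$. Lemma 8 gives $I(X^j;Z\mid\omega,X^{>j})\ge0.08N$. Summing over $j$ with the chain rule yields $s=\Omega(rJ)$. ∎

### 4.4 Hiding a lattice pattern

We now show that a small machine cannot tell whether one more element with a pattern in $\Lambda$ has occurred. This holds even if the identity of the element is revealed afterwards.

**The graph.** Let $q\in\Lambda$ be a nonzero pattern. Move the negative terms of an integer combination for $q$ to the other side, to get
$$\sum_{a\in L}p_a=q+\sum_{b\in R}p_b. \tag{4}$$
Here $L$ and $R$ are disjoint finite index sets and each $p_v$ lies in $P$, with repetitions allowed. Add a vertex $*$ with $p_*=q$, and put $\nu=|L|+|R|$.

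For each $i\in[m]$, equation (4) says that $L$ and $R\cup\{*\}$ contain equally many vertices $v$ with $p_v(i)=1$. Join these vertices by a perfect matching of *color* $i$. The result is a bipartite multigraph with $\ell\le m\nu$ edges. Order the edges so that those at $*$ come last.

**The stream.** Suppose every vertex $v$ has a set of items $W_v\subseteq[U]$, each of weight $h$. The stream has one segment per edge. For an edge $ab$ of color $i$, the segment inserts the items of $W_a\cup W_b$ into $S_i$ in increasing order.

If the sets $W_v$ are pairwise disjoint, no pair is repeated and the items of $W_v$ have pattern $p_v$. Otherwise the stream may be illegal. We still run the machine on it, defining any missing transitions arbitrarily.

Let $0<M\le U$. For $v\in L\cup R$, include each item in $W_v$ independently with probability $M/U$. For a fixed $Q\subseteq[U]$, let $\Sigma_Q$ be the law of the final state when $W_*=Q$.

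**LEMMA 11.** *For every machine with $2^s$ states, every fixed $\omega$ and every $Q\subseteq[U]$, a uniform $y\in[U]$ satisfies*
$$\mathbb E_y\,\mathrm{TV}\big(\Sigma_Q,\Sigma_{Q\cup\{y\}}\big)\le\nu\sqrt{\ell s/M}.$$

PROOF. Put $\eta=\sqrt{\ell s/M}$. For a set $F$ of vertices, let $\mathrm{str}(F)$ be the stream obtained by starting from $W_*=Q$ and adding $y$ to $W_v$ for every $v\in F$. We must compare $\mathrm{str}(\emptyset)$ with $\mathrm{str}(\{*\})$. Let $\Pi$ be the list of states at the ends of the $\ell$ segments.

*Step 1: one vertex.* Fix $v\in L\cup R$ and all the sets other than $W_v$. Let $\mathcal D$ be the law of $\Pi$ on $\mathrm{str}(\emptyset)$, and let $\mathcal D^y$ be its law on $\mathrm{str}(\{v\})$. Adding $y$ to $W_v$ has the same effect as conditioning on $y\in W_v$. By Fact 6(a,b),
$$\ell s\ge I(W_v;\Pi)\ge\sum_{y\in[U]}I\big(\mathbf 1[y\in W_v];\Pi\big)\ge\frac MU\sum_{y\in[U]}\mathrm{KL}(\mathcal D^y\,\|\,\mathcal D).$$
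Fact 6(b) and Jensen's inequality give $\mathbb E_y\mathrm{TV}(\mathcal D^y,\mathcal D)\le\eta$.

*Step 2: one side.* Let $H$ be $L$ or $R$. Fix $y$ and all $W_v$ with $v\notin H$. For $F\subseteq H$, let $\mathcal D_F$ be the conditional law of $\Pi$ on $\mathrm{str}(F)$.

Given all the sets, the probability of a transcript $\pi$ is a product of one transition probability per segment. Each segment involves at most one vertex of $H$, and the sets at these vertices are independent. Hence
$$\mathcal D_F(\pi)=c(\pi)\prod_{v\in H}\varphi_v\big(\pi,\mathbf 1[v\in F]\big)$$
for nonnegative functions $c$ and $\varphi_v$.

When $\mathcal D_\emptyset(\pi)>0$, put $\alpha_v=\mathcal D_{\{v\}}(\pi)/\mathcal D_\emptyset(\pi)$. Then $\mathcal D_H(\pi)=\mathcal D_\emptyset(\pi)\prod_v\alpha_v$, and
$$\Big(1-\prod_v\alpha_v\Big)^+\le1-\prod_v\min(1,\alpha_v)\le\sum_v(1-\alpha_v)^+ .$$
Multiplying by $\mathcal D_\emptyset(\pi)$ and summing over $\pi$ gives
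$$\mathrm{TV}(\mathcal D_H,\mathcal D_\emptyset)\le\sum_{v\in H}\mathrm{TV}(\mathcal D_{\{v\}},\mathcal D_\emptyset).$$
Now average over $y$ and the fixed sets. By Step 1 and the convexity of $\mathrm{TV}$,
$$\mathbb E\,\mathrm{TV}(\mathcal D_H,\mathcal D_\emptyset)\le|H|\,\eta. \tag{5}$$

*Step 3: changing sides.* Every edge has one endpoint in $L$ and one in $R\cup\{*\}$. Adding $y$ to all vertices of either side therefore adds it to every segment. Consequently
$$\mathrm{str}(L)=\mathrm{str}(R\cup\{*\}). \tag{6}$$
By (5) with $H=L$, the laws of the final state on $\mathrm{str}(\emptyset)$ and $\mathrm{str}(L)$ are within $|L|\eta$, on average over $y$.

It remains to compare $\mathrm{str}(R\cup\{*\})$ with $\mathrm{str}(\{*\})$. Condition on $y$ and on the sets at $L$. Before the first segment at $*$, these two streams equal $\mathrm{str}(R)$ and $\mathrm{str}(\emptyset)$, respectively. By (5) with $H=R$, the conditional laws of the state at that moment are within $|R|\eta$ on average.

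The remaining segments are the same in both streams, and the conditioning determines them. Processing them cannot increase the distance. Removing the conditioning on the sets at $L$ cannot increase it either. Equation (6) and the triangle inequality complete the proof. ∎

### 4.5 The bound for exceptional expressions

Lemma 11 hides a single item, but the estimator tolerates an error of many items. Applying the lemma once per item would lose a factor $1/\varepsilon$. We instead show that an accurate estimator lets us recover individual items.

**LEMMA 12.** *Under (2), every streaming algorithm for an exceptional expression has size $\Omega(\varepsilon^{-2}d)$.*

PROOF. Take $q$ and $i_0$ from Lemma 9(b), and build the graph of Section 4.4 for $q$. Set
$$N=2r,\qquad M=\frac{n}{4000\,\nu h},\qquad U=\lceil1000(n/h)^2\rceil .$$
The $U$ items use at most $2000n^2$ elements.

Let $X,Y$ be an instance of **Agreement**$(2,2)$. Choose independent uniform *candidates* $y_{g,a}\in[U]$ for $g\in[N]$ and $a\in[2]$. Run the algorithm on the stream of Section 4.4 with
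$$W_*=\{y_{g,X_g}:g\in[N]\}.$$
Let $V$ consist of the resulting state, $\omega$, and the list of candidates.

*The state reveals much of $X$.* Given $(V,Y)$, continue the stream by inserting $y_{g,Y_g}$ into $S_{i_0}$ for every $g$. We check that the whole stream is legal with high probability.

- By Markov's inequality, $\sum_{v\in L\cup R}|W_v|\le1000\nu M$ except with probability $1/1000$. Every set then has at most $h(1000\nu M+N)\le n$ elements.
- The sets $W_v$ for $v\in L\cup R$ are pairwise disjoint, and the candidates are distinct and avoid them, except with probability at most $(\nu M+2N)^2/(2U)\le1/1000$. Since $q(i_0)=0$, no pair is then repeated.

Assume both events hold. If $X_g\ne Y_g$, position $g$ produces two counted items, with patterns $q$ and $e_{i_0}$. If $X_g=Y_g$, it produces one item, with pattern $q+e_{i_0}$. Let $\iota\in\{0,1\}$ indicate whether that pattern is counted. All other items have patterns in $P$, so
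$$T=h\big(2N-(2-\iota)A(X,Y)\big),\qquad\max(T,t)\le4hr .$$
With probability at least $0.997$, the output thus gives $A(X,Y)$ within $4\varepsilon r\le\sqrt r/4$. By Lemma 8,
$$I(X;V)\ge0.08N. \tag{7}$$

*The state reveals little of $X$.* Fix $g$ and let $Q=\{y_{g',X_{g'}}:g'\ne g\}$. Condition on $X_{-g}$, $\omega$ and the candidates. The bit $X_g$ is still uniform, and the state has law $\Sigma_{Q\cup\{y_{g,X_g}\}}$. The items $y_{g,1}$ and $y_{g,2}$ are uniform and independent of $(Q,\omega)$. By Fact 6(c), the triangle inequality through $\Sigma_Q$, and Lemma 11,
$$I(X_g;V\mid X_{-g})\le\mathbb E\,\mathrm{TV}\big(\Sigma_{Q\cup\{y_{g,1}\}},\Sigma_{Q\cup\{y_{g,2}\}}\big)\le2\nu\sqrt{\ell s/M}.$$
Fact 6(a) gives $I(X;V)\le2N\nu\sqrt{\ell s/M}$. Together with (7), this yields
$$s\ge\frac{M}{625\,\nu^2\ell}=\Omega(n/h)=\Omega(\varepsilon^{-2}d).\qquad∎$$

## 5. UPPER BOUNDS

All three summaries use one array of counters, shown in Figure 1. For a rate $\lambda$ and a length $B$, the shared string supplies independent Poisson variables $\xi(x,c)$ of mean $\lambda$, for $x\in[u]$ and $c\in[B]$.

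> **Pre-processing $S_i$.** Start with $C_i(c)=0$ for all $c\in[B]$. On reading $x$, add $\xi(x,c)$ to $C_i(c)$ for every $c$.
>
> **Type $\triangle$.** Use $O(\log d)$ rates. Keep the counters modulo a constant.
>
> **Type $\setminus$.** Use $\lambda=1/(mn)$. Cap the counters at 2.
>
> **Type $\cap$.** Use $\lambda=t/(mn)^2$. Cap the counters at 2 and store only the nonzero ones.

*Figure 1: The three one-pass summaries.*

The vectors $C(c)=(C_1(c),\dots,C_m(c))$ are independent for different $c$. Each is distributed as
$$\sum_{p\ne0}\Xi_p\,p, \tag{8}$$
where the $\Xi_p$ are independent Poisson variables with means $\lambda n_p$. Below, $\bar T=\max(T,t)$ and $K$ is a sufficiently large constant depending on $E$.

### 5.1 Capped counters

**LEMMA 13.** *Under (2), every expression has a one-pass scheme of size $O(\varepsilon^{-2}d\log d)$. If $E\cap\mathcal M=\emptyset$, it has one of size $O(\varepsilon^{-2}d)$.*

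PROOF. Use $\lambda=t/(mn)^2$ for the first claim (the *sparse case*) and $\lambda=1/(mn)$ for the second (the *dense case*). Let $B=\lceil K/(\varepsilon^2\lambda t)\rceil$.

*The estimator.* For a pattern $p$, let $\theta_p=\Pr[C(c)=p]$ and $\rho_p=\theta_p/\theta_0$. The sum (8) equals a nonzero pattern $p$ exactly when the variables $\Xi_a$ are 1 on the blocks of a partition of $p$ and 0 elsewhere. Writing $\mathcal P(p)$ for the set of partitions of $p$, we get
$$\rho_p=\sum_{\pi\in\mathcal P(p)}\ \prod_{a\in\pi}\lambda n_a. \tag{9}$$
Equivalently, $1+\sum_{p\neq0}\rho_pz^p=\exp(\sum_{p\ne0}\lambda n_pz^p)$ in commuting variables with $z_i^2=0$. Taking the logarithm gives
$$\lambda n_q=\sum_{\pi\in\mathcal P(q)}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{a\in\pi}\rho_a. \tag{10}$$
The capped counters determine the fraction $\hat\theta_p$ of cells with $C(c)=p$. We substitute $\hat\rho_a=\hat\theta_a/\hat\theta_0$ into (10), sum over $q\in E$, and divide by $\lambda$. If $\hat\theta_0=0$, we output 0.

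*The error.* Put $\mu=\lambda mn$ and $\tau=\lambda\bar T$. Then $\tau\le\mu\le1$ and $\theta_0\ge1/e$. For a nonzero pattern $a$, define $\beta_a=\tau$ if $a\in E$, and $\beta_a=\mu$ otherwise. Thus $\lambda n_a\le\beta_a$. The key inequality is
$$\prod_{a\in\pi}\beta_a\le\tau\qquad\text{for all }q\in E,\ \pi\in\mathcal P(q). \tag{11}$$
In the dense case it holds because $q\notin\mathcal M$, so some block lies in $E$. In the sparse case, either $\pi=\{q\}$, or $\pi$ has at least two blocks and the product is at most $\mu^2=\lambda t\le\tau$. From (9) and (11), $\rho_a=O(\beta_a)$ for every nonzero $a$.

Let $\gamma=\varepsilon/\sqrt K$, so that $B\beta_a\ge B\tau\ge\gamma^{-2}$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ we have $|\hat\theta_0-\theta_0|=O(\gamma)$ and
$$|\hat\theta_a-\theta_a|=O\big(\sqrt{\beta_a/B}\big)=O(\gamma\beta_a)\qquad\text{for all }a\ne0 .$$
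The constants here do not depend on $K$. For large $K$ it follows that $|\hat\rho_a-\rho_a|=O(\gamma\beta_a)$. By (11), each product in (10) changes by $O(\gamma\tau)$. Hence $|\hat T-T|=O(\gamma\bar T)\le\varepsilon\bar T$.

*The size.* The dense case uses $2B=O(\varepsilon^{-2}d)$ bits.

In the sparse case, a set has at most $B\lambda n=O(\varepsilon^{-2}d)$ nonzero counters in expectation. The machine enters a permanent failure state if their number exceeds $B'=\lceil100mB\lambda n\rceil$. This number never decreases, so by Markov's inequality some set fails with probability at most $1/100$. The number of other states is at most
$$2^{B'}\binom{B+B'}{B'}\le\big(2e(1+B/B')\big)^{B'}.$$
Since $B/B'=O(d)$, the state fits in $O(\varepsilon^{-2}d\log d)$ bits. ∎

The sparse summary is a coordinated sample of $O(\varepsilon^{-2}d)$ elements, in which the index of a cell serves as a signature. It spends $O(\log d)$ bits per sample, however small $\varepsilon$ is, because (10) corrects for collisions of every order.

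### 5.2 Modular counters

**LEMMA 14.** *Under (2), if $E\cap\Lambda=\emptyset$, then $E$ has a one-pass scheme of size $O(\varepsilon^{-2}\log d)$.*

PROOF. Every $q\in E$ is nonzero in the finitely generated Abelian group $\mathbb Z^m/\Lambda$. By the structure theorem, there is a positive integer $\kappa$ such that every $q\in E$ is still nonzero in the finite group
$$G=\mathbb Z^m/(\Lambda+\kappa\mathbb Z^m).$$
Use the rates $\lambda_j=2^{-j}/t$ for $0\le j\le\lceil\log(md)\rceil$. At each rate keep $B=\lceil K/\varepsilon^2\rceil$ counters modulo $\kappa$. This has the claimed size, and it determines the image of every cell in $G$.

*Choosing a level.* Let $\zeta_j$ be the probability that a cell of level $j$ is nonzero in $G$, and let $\hat\zeta_j$ be the observed fraction. Patterns in $P$ vanish in $G$, and $\sum_{q\in E}\Xi_q$ is Poisson with mean $\lambda_jT$. So
$$\lambda_jT\,e^{-\lambda_jT}\le\zeta_j\le\lambda_jT .$$
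Let $j^*$ be the largest $j$ with $\hat\zeta_j\ge1/8$, or 0 if there is none.

By Chebyshev's inequality, a level with $\lambda_jT<1/16$ passes this test with probability at most $256\lambda_jT/B$. These probabilities sum to at most $32/B$. If $T>t$, some level has $1/2<\lambda_jT\le1$. That level has $\zeta_j>0.3$, so it passes except with probability $O(1/B)$. If $T\le t$, then $\lambda_0\bar T=1$. In both cases, with probability $1-O(1/B)$, the level $j^*$ is one of the at most five levels with
$$1/16\le\lambda_j\bar T\le1. \tag{12}$$

*The estimator.* For a character $\chi$ of $G$, equation (8) gives
$$\phi_j(\chi):=\mathbb E\,\chi(C(c))=\exp\Big(-\lambda_j\sum_{q\in E}n_q\big(1-\chi(q)\big)\Big).$$
Since $\sum_\chi\chi(q)=0$ for every $q\in E$,
$$T=-\frac1{\lambda_j|G|}\sum_\chi\ln|\phi_j(\chi)| .$$
We evaluate this formula at level $j^*$, with each $\phi_j(\chi)$ replaced by its empirical mean. If one of these means is zero, we output 0.

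On the levels satisfying (12), $|\phi_j(\chi)|\ge e^{-2}$. With probability at least $0.9$, all empirical means on these levels are accurate to $O(B^{-1/2})$. The error is then $O(\bar TB^{-1/2})\le\varepsilon\bar T$. ∎

### 5.3 Proof of Theorem 3

Lemmas 13 and 14 give the one-pass schemes, and hence the streaming algorithms. It remains to bound streaming algorithms from below. Type $\cap$ is Lemma 10(a). Type $\triangle$ has no short witness, so Lemma 10(c) applies. Type $\setminus$ is Lemma 10(b) if there is a short witness, and Lemma 12 otherwise. ∎

## 6. SUMMARIES WITHOUT THE ONE-PASS RESTRICTION

### 6.1 Proof of Theorem 5

Lemma 10 holds for arbitrary schemes, and Lemma 12 was needed only for exceptional expressions. This proves the first assertion. We now consider the three families.

*Monotone expressions.* Here $P$ is closed under taking subsets, so the conclusion of Lemma 9(a) is false. Hence $E$ is a union or has a short witness.

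*Symmetric expressions.* Here membership in $P$ depends only on the number of ones. Let $W\subseteq\{0,\dots,m\}$ be the set of uncounted values of this number. Without a short witness, $W$ is closed under all sums and differences that stay in this range. So $W$ is $\{0\}$, or it consists of the multiples of its least positive member. In both cases every pattern in $\Lambda$ lies in $P$, and $E$ does not have type $\setminus$.

*Read-once expressions.* These are formulas over $\cup,\cap,\setminus,\triangle$ in which each set occurs at most once. Every subformula is 0 on the zero pattern and 1 on some pattern. We obtain a short witness whenever two disjoint groups of variables, with two settings each and the other variables fixed, give exactly one counted pattern out of four. There are three cases.

- Some gate is $\cap$ or $\setminus$. Take one closest to the root, and set the variables outside it to 0. The formula then equals this gate, whose two arguments give a short witness.
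- There is no such gate, but some $\triangle$ gate has a $\cup$ gate as a child. Set the variables outside the $\triangle$ gate to 0, and make its other child equal to 1. The two arguments of the $\cup$ gate give a short witness.
- Otherwise the formula is a union of parities. Then $P$ is defined by homogeneous linear equations modulo 2, so $E\cap\Lambda=\emptyset$. ∎

### 6.2 What remains open

We have not determined the size of an *arbitrary* scheme for an exceptional expression. Our results place it between $\Omega(\varepsilon^{-2}\log d)$ and $O(\varepsilon^{-2}d)$, and we conjecture that the upper bound is correct.

The obstacle is the stream in (6), which inserts an element into the same set several times. A machine with few states processes such a stream without noticing the repetition. An arbitrary function of a set has no evident extension to it.

## 7. REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

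[2] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.

[3] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[4] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.*, 31(4), 2003.

[5] H. Buhrman, D. García-Soriano, A. Matsliah, and R. de Wolf. The non-adaptive query complexity of testing $k$-parities. *Chicago J. Theor. Comput. Sci.*, 2013.

[6] C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Sketching approximability of all finite CSPs. arXiv:2105.01161.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[8] A. Dasgupta, R. Kumar, and D. Sivakumar. Sparse and lopsided set disjointness via information theory. In *APPROX-RANDOM*, 2012.

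[9] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. In *ICDT*, 2016.

[10] S. Ganguly, M. Garofalakis, and R. Rastogi. Processing set expressions over continuous update streams. In *SIGMOD*, 2003.

[11] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063.

[12] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

[13] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[14] D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In *PODS*, 2010.

[15] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

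[16] J. Lemiesz. Efficient framework for operating on data sketches. *Proc. VLDB Endow.*, 16(8):1967–1978, 2023.

[17] P. Li and A. C. König. Theory and applications of $b$-bit minwise hashing. *Commun. ACM*, 54(8):101–109, 2011.

[18] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[19] D. Minzer. The lens of Abelian embeddings. arXiv:2602.22183.

[20] M. Mitzenmacher, R. Pagh, and N. Pham. Efficient estimation for high similarities using odd sketches. In *WWW*, 2014.

[21] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[22] D. Wang. Harmonic decomposition in data sketches. In *STOC*, 2025.

[23] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Trans. Database Syst.*, 15(2), 1990.

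## APPENDIX

## A. AN EXCEPTIONAL EXPRESSION ON NINE SETS

Index nine sets by the entries of a $3\times3$ matrix. Let $f$ replace each diagonal entry $x$ of a matrix by $1-x$. This affine map permutes the 0/1 matrices and sends the identity to 0. Let $P$ be the image under $f$ of five of the six permutation matrices, including the identity. Let $E$ consist of all other patterns.

**LEMMA 15.** *The expression $E$ is exceptional.*

PROOF. The three even permutation matrices have the same sum as the three odd ones. The omitted matrix is therefore an integer combination of the other five, with coefficients summing to 1. Its image under $f$ lies in $E\cap\Lambda$. In particular, $E$ is not a union.

Suppose $f(A)-f(A')+f(A'')$ is a pattern, where $A,A',A''$ are among the five matrices. Then $A'''=A-A'+A''$ is a 0/1 matrix whose rows and columns sum to 1, so it is a permutation matrix.

The six permutation matrices span a space of dimension five. Up to scaling, their only linear relation is thus the one above, which involves all six. Hence $A+A''=A'+A'''$ forces $A'''\in\{A,A''\}$, and $f(A''')\in P$.

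So $E$ has no short witness. Every expression of type $\cap$ has one, by the first step in the proof of Lemma 10(a). Hence $E$ has type $\setminus$ and is exceptional. ∎
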